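# Robust sample-and-hold stabilization of Lipschitz systems characterizes superreflexivity of separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension, an asymptotically controllable system has a static feedback that practically stabilizes it under all sufficiently fine samplings. This feedback is built from exact optimizers, which need not exist in infinite dimension. This work determines where the result survives in the presence of adversarial disturbances. The systems considered are ordinary differential equations in a separable Banach space whose right-hand side is bounded and Lipschitz on balls and satisfies the Isaacs condition. It is shown that asymptotic controllability with causal knowledge of the disturbance yields such a feedback for every system of this class if and only if the space is superreflexive. In all other spaces, even sampled controllers with unlimited memory can fail. Moreover, every separable non-reflexive space carries a control-affine system that is exponentially stabilized by approximate optimizers with accuracy proportional to the sampling period, while each fixed feedback fails at all sufficiently small periods.

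## I. Introduction

Since the work of Brockett [1], it has been understood that controllability does not guarantee a continuous stabilizing feedback. Clarke, Ledyaev, Sontag and Subbotin [2] restored the implication in $\mathbb R^n$ by admitting discontinuous feedbacks, applied in the sample-and-hold manner of [3]. Their feedback is a single map that serves every sufficiently fine sampling schedule. It is obtained from an inf-convolution of a control Lyapunov function (CLF), and the technique extends to adversarial disturbances [4], [5]. Osinenko, Beckenbach and Streif [6] allowed the underlying optimization problems to be solved approximately, assuming uniform Dini differentiability of the CLF (see also [7]). Their accuracy bound shrinks with the sampling period.

In $\mathbb R^n$, this dependence may be regarded as a numerical matter, because exact optimizers exist. For infinite networks, ensembles and other systems with an infinite-dimensional state, it puts the existence of the feedback in question. Related infinite-dimensional results concern approximate invariance in Hilbert spaces [8], extremal shift for delay equations [9], and sampled implementation of a given feedback [10]. Banach space geometry is also known to govern certain discrete games [11], [12], which are the closest antecedents of the characterization below.

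This work treats ordinary differential equations with disturbances in separable Banach spaces, under Lipschitz and Isaacs conditions. Theorem 1 shows that controllability implies feedback stabilization for all such systems exactly when the space is superreflexive. Thus the implication holds in $\ell_p$ and $L^p[0,1]$ for $1<p<\infty$, and fails in $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$. Theorem 2 shows that in non-reflexive spaces the link between accuracy and sampling period can be impossible to remove. Section II gives the setting and Section III the aim. Theorem 1 is proved in Section IV and discussed in Section V. Theorem 2 is the subject of Section VI.

*Notation:* $X\ne\{0\}$ is a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. The closed ball of radius $R$ about $x$ is $\mathcal B_R(x)$, and $\mathcal B_R:=\mathcal B_R(0)$. The closed convex hull is denoted by $\overline{\rm co}$, and $a_+:=\max\{a,0\}$.

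## II. Preliminaries

Consider the system
$$\dot x=f(x,u,d),\qquad x\in X,\ u\in\mathbb U,\ d\in\mathbb D,\tag{Sys}$$
where the input set $\mathbb U$ and the disturbance set $\mathbb D$ are arbitrary nonempty sets. Throughout, there are positive non-decreasing functions $M,L$ such that, for all $x,y\in\mathcal B_\rho$ and all $u,d$,
$$\|f(x,u,d)\|\le M(\rho),\qquad \|f(x,u,d)-f(y,u,d)\|\le L(\rho)\|x-y\|.\tag{Lip}$$
A pair of signals is *admissible* if $t\mapsto f(x,u(t),d(t))$ is strongly measurable for each $x$. A *disturbance* is a signal $d(\cdot)$ that is admissible with every constant input. Given a partition $0=t_0<t_1<\dots$ with $t_k\to\infty$, a feedback $\kappa:X\to\mathbb U$ acts by
$$\dot x=f\big(x,\kappa(x(t_k)),d(t)\big),\qquad t\in[t_k,t_{k+1}).\tag{SH}$$

A *strategy* assigns to each piecewise constant disturbance an input admissible with it. It must be causal: disturbances that agree on $[0,t)$ receive inputs that agree on $[0,t)$. The system is called *controllable* if there is $\beta\in\mathcal{KL}$ such that every $x(0)\neq0$ admits a strategy whose trajectories all satisfy $\|x(t)\|\le\beta(\|x(0)\|,t)$.

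A strategy sees the current disturbance, whereas a feedback does not. The two are therefore compared under the usual Isaacs condition. With
$$H(x,\zeta):=\inf_{u}\sup_{d}\langle\zeta,f(x,u,d)\rangle,$$
it reads
$$H(x,\zeta)=\sup_{d}\inf_{u}\langle\zeta,f(x,u,d)\rangle\quad\text{for all }x\in X,\ \zeta\in X^*.\tag{Isa}$$
It holds, for instance, if $f=f_1(x,u)+f_2(x,d)$.

For $\varepsilon\ge0$, let $\partial_\varepsilon V(y)$ be the set of $\zeta\in X^*$ with
$$V(y+h)\ge V(y)+\langle\zeta,h\rangle-\varepsilon\|h\|-o(\|h\|)\qquad(h\to0).$$
A *CLF* is a lower semicontinuous function $V$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$, where $\alpha_1,\alpha_2\in\mathcal K_\infty$, that satisfies the decay condition
$$H(y,\zeta)\le-w(\|y\|)+\varepsilon\mu(\|y\|)\quad\text{for all }y\ne0,\ \varepsilon\ge0,\ \zeta\in\partial_\varepsilon V(y).\tag{Dec}$$
Here $w$ is continuous and positive on $(0,\infty)$, and $\mu\ge0$ is non-decreasing. This use of $\varepsilon$-subgradients follows [13]. For the lower Dini derivative, one has $\langle\zeta,\vartheta\rangle\le D_\vartheta V(y)+\varepsilon\|\vartheta\|$. Hence, under (Isa), condition (Dec) holds with $\mu=M$ whenever the familiar condition $\inf\{D_\vartheta V(y):\vartheta\in\overline{\rm co}\,f(y,\mathbb U,d)\}\le-w(\|y\|)$ holds for all $y\neq0$ and $d$.

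A space is *superreflexive* if it has an equivalent uniformly convex norm. The following published facts are used.

**(F1)** [14, Ch. IV] A superreflexive space is reflexive and has an equivalent uniformly smooth norm. For that norm, $\frac12\|\cdot\|^2$ has a Fréchet derivative $J$ that is uniformly continuous on balls, and $\|Jz\|=\|z\|$.

**(F2)** [15], [16] Let $0<\theta<1$. If $X$ is not reflexive, there are infinite sequences $z_n\in X$ and $p_i\in X^*$, of norm at most one, with
$$\langle p_i,z_n\rangle=\theta\ \ (i\le n),\qquad\langle p_i,z_n\rangle=0\ \ (i>n).$$
If $X$ is not superreflexive, there are such sequences of every finite length.

**(F3)** [17] Let $F:X\to\mathbb R$ be lower semicontinuous and bounded below, and let $F(y)\le\inf F+\varepsilon^2$ with $\varepsilon>0$. Then there is $\hat y$ with $\|\hat y-y\|\le\varepsilon$, $F(\hat y)\le F(y)$, and $F(z)\ge F(\hat y)-\varepsilon\|z-\hat y\|$ for all $z$.

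## III. Work aim and contributions

The control goal is that of [2], required against all disturbances.

**Definition 1.** A feedback $\kappa$ is *stabilizing* if there is $\Gamma\in\mathcal K_\infty$ with the following property. For all $R>r>0$, there are $\delta,T>0$ such that, for every partition with steps at most $\delta$, every disturbance and every $x(0)\in\mathcal B_R$, the solution of (SH) satisfies $\|x(t)\|\le\Gamma(R)$ for $t\ge0$ and $\|x(t)\|\le r$ for $t\ge T$.

The inf-convolution feedback of [2] uses a minimizer in
$$V_\alpha(x)=\inf_y\Big(V(y)+\tfrac1{2\alpha^2}\|x-y\|^2\Big).\tag{1}$$
With an $\varepsilon$-minimizer instead, the analysis of [6] leads to an estimate of the form
$$V_\alpha(x(t_{k+1}))\le V_\alpha(x(t_k))-c\,(t_{k+1}-t_k)+\varepsilon.$$
It shows no decay for steps shorter than $\varepsilon/c$, while Definition 1 admits arbitrarily short steps.

The **main obstacle** is that $\varepsilon=0$ is unavailable, even in Hilbert space. For example, take the function $V(y)=\inf_iy_i$ on $\ell_2$. The infimum (1) equals $\inf_ix_i-\alpha^2/2$, and it is not attained if all $x_i$ are positive. A variational principle such as (F3) creates a minimizer, but its perturbation depends on $x$. It does not give one function that decays along the whole trajectory.

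The **key tool** of this work is Lemma 1 in the Appendix. In a separable reflexive space, it makes an infimum of uniformly smooth functions attained at all states simultaneously. The perturbation has an arbitrarily small Lipschitz constant, so that no disturbance can exploit it.

## IV. Theoretical results

A *sampled controller* means any deterministic rule that selects the input held on $[t_k,t_{k+1})$ from the partition, the state on $[0,t_k]$ and the disturbance on $[0,t_k)$.

**Theorem 1.** *For a separable Banach space $X$, the following are equivalent, where all systems are of the form (Sys) on $X$ and satisfy (Lip).*

*(a) $X$ is superreflexive.*

*(b) Every system with a CLF has a stabilizing feedback.*

*(c) Every controllable system satisfying (Isa) has a stabilizing feedback.*

*(d) For every controllable system satisfying (Isa) and all $R>r>0$, there are a partition, a sampled controller and a time $T$ such that all trajectories starting in $\mathcal B_R$ lie in $\mathcal B_r$ for $t\ge T$.*

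*Proof.* Lemma 2 in the Appendix gives (b)⇒(c), and (c)⇒(d) is immediate. Steps 1–3 construct a feedback that steers $\mathcal B_R$ into $\mathcal B_{R/2}$. Step 4 joins these feedbacks and proves (a)⇒(b). Step 5 proves (d)⇒(a).

**Step 1. Preparations**

Assume (a), and let $V$ be a CLF. All notions involved are invariant under equivalent renorming, so the norm may be taken as in (F1). Fix $R>0$ and set
$$\bar v:=\alpha_2(R),\qquad\rho=\rho(R):=\alpha_1^{-1}(2\bar v)\ge R,\qquad\bar w:=\min_{[R/4,\rho]}w.$$
Write $M,L$ for $M(3\rho),L(3\rho)$. The quadratic kernel of (1) is replaced by
$$\Phi(z):=\gamma\ln\big(1+\|z\|^2/\alpha^2\big),\qquad\gamma:=\frac{\bar w}{16L},$$
where $\alpha>0$ is so small that
$$\Phi(z)\le2\bar v\implies\|z\|\le R/4.\tag{2}$$
Since $\Phi'(z)=2\gamma Jz/(\alpha^2+\|z\|^2)$, it holds that
$$\|\Phi'(z)\|\le\gamma/\alpha,\qquad L\|\Phi'(z)\|\,\|z\|\le2L\gamma=\bar w/8.\tag{3}$$
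Let $\omega$ be a non-decreasing modulus of continuity of $\Phi'$ on $\mathcal B_{4\rho}$. Choose $\varepsilon>0$ such that, with $\sigma:=\varepsilon^2/(3\rho+1)$,
$$\varepsilon^2\le\bar v,\qquad\varepsilon\mu(\rho)+M\omega(\varepsilon)+\sigma M\le\bar w/8.\tag{4}$$
Choose $\delta_R>0$ such that
$$M\delta_R\le\rho,\qquad M\omega(M\delta_R)+\gamma LM\delta_R/\alpha\le\bar w/8.\tag{5}$$

Let $\mathbb Y:=\{y:V(y)\le2\bar v\}\subseteq\mathcal B_\rho$, and define
$$g_y(x):=V(y)+\Phi(x-y),\qquad G:=\inf_{y\in\mathbb Y}g_y.$$
Lemma 1 applies to the family $\{g_y\}_{y\in\mathbb Y}$. It provides finite sets $\mathbb Y_n\subseteq\mathbb Y$ and subspaces $E_n$ such that the minimum
$$W(x):=\min_{n\ge1,\ y\in\mathbb Y_n}\Big(g_y(x)-\sigma\operatorname{dist}(x,E_n)-\frac\sigma n\Big)\tag{6}$$
exists at every $x$, and $W\le G$. On $\mathcal B_{3\rho}$, the subtracted terms total at most $\varepsilon^2$. In particular, $W\ge-\bar v$ there.

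Put $\Omega_R:=\{x\in\mathcal B_{3\rho}:W(x)\le\bar v\}$. For $x\in\Omega_R$, a minimizing pair $(n,y)$ in (6) satisfies
$$g_y(x)\le W(x)+\varepsilon^2\le\min\{2\bar v,\ G(x)+\varepsilon^2\}.\tag{7}$$
By (2), $\|x\|\le\rho+R/4$. On the other hand, each $x\in\mathcal B_R$ belongs to $\mathbb Y$, so $W(x)\le V(x)\le\bar v$. Thus
$$\mathcal B_R\subseteq\Omega_R\subseteq\mathcal B_{2\rho}.\tag{8}$$

**Step 2. Decay condition at an approximate optimizer**

Let $x\in\Omega_R$ with $\|x\|>R/2$, and fix a minimizing pair $(n,y)$. The function $F(z):=V(z)+\Phi(x-z)$ exceeds $2\bar v$ outside $\mathbb Y$. Hence (7) shows that $y$ is an $\varepsilon^2$-minimizer of $F$ on all of $X$.

Take $\hat y$ from (F3). Since $F(\hat y)\le2\bar v$, the definition of $\rho$ and (2) give $R/4\le\|\hat y\|\le\rho$. Moreover,
$$V(\hat y+h)-V(\hat y)\ge\Phi(x-\hat y)-\Phi(x-\hat y-h)-\varepsilon\|h\|,$$
so $\hat\zeta:=\Phi'(x-\hat y)\in\partial_\varepsilon V(\hat y)$. For $\zeta:=\Phi'(x-y)$, conditions (Lip), (Dec), (3) and (4) yield
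$$\begin{aligned}H(x,\zeta)&\le H(\hat y,\hat\zeta)+L\|\hat\zeta\|\,\|x-\hat y\|+M\|\zeta-\hat\zeta\|\\&\le-\bar w+\varepsilon\mu(\rho)+\tfrac18\bar w+M\omega(\varepsilon)\le-\tfrac34\bar w-\sigma M.\end{aligned}$$
An input $\kappa_R(x)$ can therefore be chosen with
$$\sup_d\langle\zeta,f(x,\kappa_R(x),d)\rangle\le-\tfrac58\bar w-\sigma M.\tag{9}$$

**Step 3. Decay for arbitrarily short steps**

Let $x(t)$ start at this $x$, under the constant input $\kappa_R(x)$ and any disturbance. By (5) and (8), it stays in $\mathcal B_{3\rho}$ for $t\le\delta_R$, and $\|x(t)-x\|\le Mt$. By (3), (5) and (9), for almost all such $t$,
$$\tfrac{d}{dt}g_y(x(t))\le-\tfrac58\bar w-\sigma M+M\omega(M\delta_R)+\tfrac\gamma\alpha LM\delta_R\le-\tfrac12\bar w-\sigma M.$$
The term $\sigma\operatorname{dist}(x(t),E_n)$ changes by at most $\sigma Mt$. The pair $(n,y)$ is feasible in (6) at $x(t)$ and exactly optimal at $x$. Consequently,
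$$W(x(t))\le W(x)-\tfrac12\bar w\,t\qquad\text{for all }t\in[0,\delta_R].\tag{10}$$
In particular, $x(t)\in\Omega_R$. Since $|W|\le\bar v$ on $\Omega_R$, consecutive sampling intervals governed by $\kappa_R$ have total length at most $T_R:=4\bar v/\bar w$.

**Step 4. Global feedback**

Let $R_j:=2^{-j}$ for $j\in\mathbb Z$. Since $\rho(R_j)\to0$ as $j\to\infty$, (8) shows that each $x\ne0$ has a largest index $j(x)$ with $x\in\Omega_{R_{j(x)}}$. Maximality implies $\|x\|>R_{j(x)}/2$. Define $\kappa(x):=\kappa_{R_{j(x)}}(x)$. Choose $\kappa(0)$ arbitrarily, and set $j(0):=\infty$.

Given $R>r>0$, choose $j_0\le j_1\le j_2$ with
$$R\le R_{j_0}<2R,\qquad2\rho(R_{j_1})\le r,\qquad3\rho(R_{j_2})\le R_{j_1}.$$
Let $\delta:=\min_{j_0\le j\le j_2}\delta_{R_j}$. Consider a solution of (SH) starting in $\mathcal B_R$ with steps at most $\delta$, and put $i_k:=j(x(t_k))$. Then $i_0\ge j_0$, and there are two cases.

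*Case 1:* $j_0\le i_k<j_2$. By Step 3, the state stays in $\Omega_{R_{i_k}}$ on $[t_k,t_{k+1}]$. Hence $i_{k+1}\ge i_k$.

*Case 2:* $i_k\ge j_2$. Then $\|x(t_k)\|\le2\rho(R_{j_2})$. By (5), the state stays in $\mathcal B_{3\rho(R_{j_2})}\subseteq\mathcal B_{R_{j_1}}$ on $[t_k,t_{k+1}]$, whatever the input. Hence $i_{k+1}\ge j_1$.

It follows that $\|x(t)\|\le\Gamma(R):=2\rho(2R)$ for all $t$. While below $j_1$, the index does not decrease, and it keeps a value $j$ for a time at most $T_{R_j}$. So it is at least $j_1$ at some sampling instant not later than $\sum_{j_0\le j<j_1}T_{R_j}$. It never drops below $j_1$ afterwards, and from then on $\|x(t)\|\le2\rho(R_{j_1})\le r$. This proves (b).

**Step 5. Necessity of superreflexivity**

Suppose that $X$ is not superreflexive. For each finite length, fix sequences as in (F2) with $\theta=3/4$, and let $Z$ be the countable set of all their vectors. Take $\mathbb U:=[-1,1]^Z$ and $\mathbb D:=Z\times\{-1,1\}$, and consider
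$$\dot x=-\tfrac18x+\|x\|\big(u(z)+\chi\big)z,\qquad d=(z,\chi).\tag{11}$$
Condition (Lip) holds. The inf-sup and the sup-inf of $(u(z)+\chi)\langle\zeta,z\rangle$ are both zero, so (Isa) holds. The strategy that sets all components of $u(t)$ to $-\chi(t)$ gives $\dot x=-x/8$. Thus (11) is controllable.

Fix any partition, sampled controller and $T>0$. Choose $m$ with $t_m\ge T$, and take the sequences $z_n,p_i$ of length $N=2^m$. The functionals $q_i:=(2p_i-p_1)/3$ have norm at most one, and
$$\langle q_i,z_n\rangle=\tfrac14\ \ (i\le n),\qquad\langle q_i,z_n\rangle=-\tfrac14\ \ (i>n).$$

Start at $x(0)=z_N$. The disturbance is built by bisecting an interval of candidate indices, initially $\{1,\dots,N\}$. At step $k<m$, let $n$ be the largest index in the lower half of the current interval, and let $u_k$ be the input selected by the controller.

- If $u_k(z_n)\ge0$, apply $d=(z_n,1)$ and keep the lower half.
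- Otherwise, apply $d=(z_n,-1)$ and keep the upper half.

In both cases, $(u_k(z_n)+\chi)\langle q_i,z_n\rangle\ge1/4$ for each retained $i$. One index $i$ survives all $m$ steps. The function $\xi:=\langle q_i,x\rangle$ then satisfies $\xi(0)=1/4$ and
$$\dot\xi\ge-\tfrac18\xi+\tfrac14\|x\|\ge\tfrac18\xi\quad\text{a.e. on }[0,T].$$
Hence $\|x(T)\|\ge\frac14e^{T/8}$, and (d) fails for $R=1$, $r=1/5$. ∎

**Remark 1.** In a separable superreflexive space, under (Lip) and (Isa), controllability, existence of a CLF and existence of a stabilizing feedback are equivalent. It remains only to obtain a strategy from a feedback. For this, run the feedback successively from $\mathcal B_{R_j}$ to $\mathcal B_{R_{j+1}}$, each time with the step size and a duration $T\geq 1$ provided by Definition 1. The state is bounded by $\Gamma(R_j)$ during this phase, which gives a $\mathcal{KL}$ estimate.

**Remark 2.** The uniform Dini differentiability assumed in [6] is not needed in Step 2. The vector $\zeta$ need not be a subgradient of $V$. It suffices that it is close to an $\varepsilon$-subgradient at a nearby point.

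## V. Discussion

The feedback of Theorem 1 separates optimization accuracy from sampling. The point $y$ solves the inf-convolution problem only to accuracy $\varepsilon^2$, and the input in (9) is optimal only to accuracy $\bar w/8$. Neither tolerance has to shrink with the steps of the partition. Exactness is required in the minimization (6), which near each state involves finitely many candidates, and in deciding membership in the sets $\Omega_{R_j}$. No bound on the number of candidates is claimed.

Several ingredients have known origins. The organization by nested regions follows [2]. The logarithmic kernel plays the role of the exponential time weight in inf-convolutions of semicontinuous viscosity solutions [18]. Slowly vanishing weights that force attainment are familiar from renorming theory [19]. Lemma 1 combines them with distance terms and convex combinations of derivatives. The bisection in Step 5 is the standard adversary for learning thresholds [20], and the nested simplices of Section VI are inspired by Simons' argument [21].

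Separability is used in Lemma 1, but not in Step 5. Unbounded linear terms, as in partial differential equations, are excluded by (Lip). The necessity part concerns the whole class of systems, and a particular system in a non-superreflexive space may well be stabilizable.

The proof uses two consequences of superreflexivity. Uniform smoothness lets an input remain useful for a definite time, and (11) shows what happens without it. Reflexivity provides the exact minimum in (6). The next section shows that this second issue is an obstruction in its own right.

## VI. Case study

In the following example, holding the input causes no difficulty. Only the passage from approximate optimizers to one fixed feedback fails.

**Theorem 2.** *Every separable non-reflexive Banach space carries a system satisfying (Lip) and (Isa), affine in $u+d$, with closed bounded convex sets $\mathbb U,\mathbb D$, that has the following properties for some constants $C>0$ and $R>r>0$.*

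*(i) Each initial state admits a constant input for which $\|x(t)\|\le Ce^{-t/8}\|x(0)\|$ under all disturbances.*

*(ii) For each sampling period $\delta\le1$, the same estimate holds under any feedback that solves the minimization in (14) below to accuracy $\delta/8$.*

*(iii) For every map $\kappa:X\to\mathbb U$, there is $\delta_0>0$ such that, for every period $\delta\le\delta_0$ and every $T$, some solution of (SH) stays in $\mathcal B_R\setminus\mathcal B_r$ on $[0,T]$.*

*Proof.*

**Step 1. The system**

Up to an equivalent norm, $X=\mathbb R\oplus Y$ with $\|(s,y)\|=|s|+\|y\|$, where $Y$ is separable and non-reflexive. Apply (F2) to $Y$ and pass to a common subsequence along which the functionals converge in the weak-star topology. Their limit vanishes on every $z_n$. Subtracting it and rescaling gives a bounded weak-star null sequence $p_i$ with
$$\langle p_i,z_n\rangle=1\ \ (i\le n),\qquad\langle p_i,z_n\rangle=0\ \ (i>n),\qquad\|z_n\|\le1.$$
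Let $e_n:=z_n-z_{n-1}$ with $z_0:=0$. Then $\langle p_i,e_n\rangle$ equals one for $i=n$ and zero otherwise. Define the Lipschitz maps
$$\psi(y):=-\inf_i\langle p_i,y\rangle\ge0,\qquad\pi(y):=y/\max\{1,\|y\|\}.$$
The system is
$$\dot s=-\big(\psi(y)+(2-|s|)_+\big)s,\qquad\dot y=-y+\min\{1,|s|\}\big(2\pi(y)+u+d\big),\tag{12}$$
with
$$\mathbb U:=\overline{\rm co}\{-3e_n:n\geq1\},\qquad\mathbb D:=\{d\in Y:\|d\|\le9,\ \langle p_i,d\rangle\le\tfrac52\text{ for all }i\}.$$
It satisfies (Lip) and (Isa).

**Step 2. Stabilization by approximate optimizers**

The quantity $|s|$ never increases. While $|s|\ge1$ and $u=-3e_i$, the function $\xi:=\langle p_i,y\rangle$ satisfies $\dot\xi\le|\xi|-1/2$, because $2\pi(y)-y=cy$ with $|c|\le1$. On such a time interval, $\xi(t')\le1/4$ implies
$$\xi(t)\le\max\{\xi(t')-(t-t')/4,\ -1/4\},\qquad t\ge t'.\tag{13}$$

For (i), hold $u=-3e_i$, where $\langle p_i,y(0)\rangle\le1/4$. Then $\psi(y(t))\ge1/4$ for $t\ge2$, as long as $|s(t)|\ge1$.

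For (ii), apply $u=-3e_i$ at $t_k=k\delta$, where $i$ is any index with
$$\langle p_i,y(t_k)\rangle\le\inf_l\langle p_l,y(t_k)\rangle+\delta/8.\tag{14}$$
As long as $|s|\ge1$, induction with (13) gives $\psi(y(t_k))\ge\min\{t_k/8,1/4\}$. Applying (13) once more gives $\psi(y(t))\ge1/8$ for $t\ge3$.

In both cases, $\psi(y)+(2-|s|)_+\ge1/8$ for all $t\ge3$. Therefore
$$|s(t)|\le e^{-(t-3)/8}|s(0)|,\qquad\|y(t)\|\le e^{-t}\|y(0)\|+17\int_0^te^{t'-t}|s(t')|\,dt'.$$
This proves (i) and (ii).

**Step 3. Motions available to the disturbance**

For $a\in\ell_1$, write $y(a):=\sum_na_nz_n$ and $\tau_i(a):=\sum_{n\ge i}a_n=\langle p_i,y(a)\rangle$. Let $\Delta_k$ be the set of probability vectors supported in $\{k,k+1,\dots\}$. On the set $\Sigma:=\{2\}\times y(\Delta_1)\subseteq\mathcal B_3\setminus\mathcal B_1$, system (12) reduces to
$$\dot s=0,\qquad\dot y=y+u+d.$$

Fix $\kappa$. For $a\in\Delta_1$ and $u=\kappa(2,y(a))$, the numbers $-\langle p_i,u\rangle$ are nonnegative and sum to at most $3$. Choose an index $j(a)$ such that they are at most $3/2$ for all $i\ne j(a)$. While this input is held and the state is in $\Sigma$, the disturbance can impose any velocity $\dot y=h$ with
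$$\|h\|\le2,\qquad\langle p_i,h\rangle\le1\ \text{ for all }i,\qquad\langle p_{j(a)},h\rangle\le-\tfrac12.\tag{15}$$
Indeed, $\|y\|\le1$ and $\langle p_i,y\rangle\ge0$ on $\Sigma$, so $d:=h-u-y\in\mathbb D$.

If $\tau_{j(a)}(a)>1/2$ for some $a$, then $-u-y(a)\in\mathbb D$. The state can then be kept at $(2,y(a))$ forever, and (iii) holds. It may thus be assumed that
$$\tau_{j(a)}(a)\le\tfrac12\quad\text{for all }a\in\Delta_1.\tag{16}$$

**Step 4. Failure of the feedback**

Call a period $\delta$ *good* if, for some $T$, no solution of (SH) with that period stays in $\Sigma$ on $[0,T]$. It suffices to rule out arbitrarily small good periods.

A *cell* of order $k$ and size $\lambda>0$ is a set $Q=b+\lambda\Delta_k$, where $b\ge0$ has total mass $1-\lambda$. Call it *flat* if
$$\tau_{j(a)}(a-b)\le\lambda/2\quad\text{for all }a\in Q.$$
On a flat cell, $j(a)>k$, since $\tau_i(a-b)=\lambda$ for $i\le k$. By (16), $\Delta_1$ is flat.

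*Claim.* If $Q=b+\lambda\Delta_k$ is flat and $\delta<\lambda/2$ is good, then $Q$ contains a flat cell of order $k+1$ and size $\delta$.

Suppose not, and let $a\in Q$. Split $a-b=c^-+c^+$, where $c^-$ is the portion of mass $\delta$ with the lowest indices, dividing one entry if necessary. The cell $b+c^++\delta\Delta_{k+1}$ lies in $Q$ and is not flat. So it contains a point $a'=b+c^++\delta v$ such that $\tau_j(v)>1/2$ for $j:=j(a')$.

Flatness of $Q$ at $a'$ gives $\tau_j(c^+)\le\lambda/2<\lambda-\delta$. Hence $c^+$ has some mass at an index below $j$. By the choice of $c^-$, this forces $\tau_j(c^-)=0$. The velocity
$$h:=\frac{y(a)-y(a')}{\delta}=y(c^-/\delta)-y(v)$$
therefore satisfies (15) at $a'$. So the disturbance can move the state from $(2,y(a'))$ to $(2,y(a))$ along a segment in $\Sigma$ in exactly one period.

Thus every $a\in Q$ has a predecessor in $Q$. Iterating backwards produces arbitrarily long solutions in $\Sigma$, although $\delta$ is good. This proves the claim.

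If there were arbitrarily small good periods, the claim would give nested flat cells of orders $1,2,\dots$ with sizes tending to zero. They are closed in $\ell_1$ and their diameters tend to zero, so they have a common point $a$. Then $j(a)>k$ for every $k$, which is impossible. This proves (iii). ∎

## VII. Conclusion

For ordinary differential equations with disturbances in a separable Banach space, under (Lip) and (Isa), controllability always yields a stabilizing sample-and-hold feedback precisely when the space is superreflexive. In every separable non-reflexive space, there is a system that approximate optimizers stabilize at each small sampling period, but that no single feedback stabilizes. Whether this last phenomenon also occurs in reflexive spaces that are not superreflexive is left open.

## Appendix

**Lemma 1.** *Let $X$ be separable and reflexive, and let $\sigma>0$. Let $\mathcal G$ be a nonempty family of Fréchet differentiable functions on $X$. Assume that, on each ball, the functions and their derivatives are uniformly bounded and the derivatives are uniformly equicontinuous. Put $G:=\inf_{g\in\mathcal G}g$. Then there are finite subfamilies $\mathcal G_n\subseteq\mathcal G$ and finite-dimensional subspaces $E_n$ such that*
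$$W(x):=\inf_{n\ge1,\ g\in\mathcal G_n}\Big(g(x)-\sigma\operatorname{dist}(x,E_n)-\frac\sigma n\Big)$$
*is attained at every $x\in X$, and $W(x)<G(x)$. Near each point, finitely many pairs $(n,g)$ suffice to attain it.*

*Proof.* Choose increasing finite-dimensional subspaces $E_n$ with dense union. Since $X^*$ is separable, there is a dense sequence $(a_k,q_k)$ in $X\times X^*$. Let $\mathcal C$ be the set of finite convex combinations of members of $\mathcal G$. It inherits the bounds and the equicontinuity. Define
$$\mathcal C_k:=\{g\in\mathcal C:\|g'(a_k)-q_k\|<\sigma/4\}.$$
By the Arzelà–Ascoli theorem, $\mathcal C_k$ has a finite subset $\mathcal N_{k,n}$ that is $\sigma/(3n)$-dense in it for the supremum norm over the compact set $E_n\cap\mathcal B_n$. Let $\mathcal G_n$ be a nonempty finite subfamily of $\mathcal G$ whose convex hull contains $\mathcal N_{k,n}$ for all $k\le n$.

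Fix $x$, and take a sequence in $\mathcal G$ whose values at $x$ tend to $G(x)$. By reflexivity, the derivatives at $x$ converge weakly along a subsequence to some $p\in X^*$. Mazur's lemma, applied to the tails of this subsequence, gives $g_m\in\mathcal C$ with
$$g_m(x)\to G(x),\qquad\|g_m'(x)-p\|\to0.$$

Choose $\eta>0$ so that $\|g'(z)-g'(z')\|\le\sigma/8$ for all $g\in\mathcal C$ and $z,z'\in\mathcal B_\eta(x)$. Choose $k$ with $a_k\in\mathcal B_\eta(x)$ and $\|q_k-p\|<\sigma/8$. Then $g_m\in\mathcal C_k$ for all large $m$. For any $g,h\in\mathcal C_k$,
$$\|g'-h'\|\le2(\sigma/4+\sigma/8)<\sigma\quad\text{on }\mathcal B_\eta(x),$$
so $g-h$ is $\sigma$-Lipschitz there.

Take $n\ge k$ so large that a nearest point $e$ to $x$ in $E_n$ lies in $\mathcal B_\eta(x)\cap\mathcal B_n$. Pick $g\in\mathcal C_k$ with $g(x)\le G(x)+\sigma/(3n)$, and then $h\in\mathcal N_{k,n}$ with $|h(e)-g(e)|\le\sigma/(3n)$. Since $h$ is a convex combination of members of $\mathcal G_n$,
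$$\min_{\tilde g\in\mathcal G_n}\tilde g(x)\le h(x)\le G(x)+\frac{2\sigma}{3n}+\sigma\operatorname{dist}(x,E_n).$$
Thus some term with index $n$ in the definition of $W(x)$ is at most $G(x)-\sigma/(3n)$.

At any point $z$, every term with index $l\ge N$ is at least $G(z)-\sigma\operatorname{dist}(z,E_N)-\sigma/N$. For large $N$, this lower bound at $z=x$ strictly exceeds the term just found. Both are continuous in $z$, so the same is true near $x$. In that neighborhood, only the finitely many terms with index below $N$ compete. ∎

**Lemma 2.** *In any Banach space, a controllable system satisfying (Lip) and (Isa) has a CLF.*

*Proof.* By [22, Prop. 7], there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\beta(r,t))\le\alpha_2(r)e^{-t}$. Define the cost of a strategy from $x\neq0$ as the supremum of $e^t\alpha_1(\|x(t)\|)$ over its trajectories and all times. Let $V_0(x)$ be the infimum of these costs, and let $V_0(0):=0$. Then $\alpha_1(\|x\|)\le V_0(x)\le\alpha_2(\|x\|)$. The lower semicontinuous envelope $V$ of $V_0$ obeys the same bounds.

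Fix $y\ne0$, $\zeta\in\partial_\varepsilon V(y)$ and $d\in\mathbb D$. For small $h>0$, choose $y_h\in\mathcal B_{h^2}(y)$ and a strategy from $y_h$ with cost at most $V(y)+h^2$. Let $u(\cdot)$ be its response to the constant disturbance $d$, and let $z_h$ be the resulting state at time $h$. By causality, its responses to all continuations of this disturbance form a strategy from $z_h$. Hence
$$V(z_h)\le V_0(z_h)\le e^{-h}\big(V(y)+h^2\big).$$

By (Lip), $z_h-y=\int_0^hf(y,u(t),d)\,dt+O(h^2)$. The subgradient inequality therefore gives
$$V(z_h)\ge V(y)+h\inf_u\langle\zeta,f(y,u,d)\rangle-\varepsilon M(\|y\|)h-o(h).$$
Combining the two estimates, dividing by $h$ and letting $h\to0$ yields
$$\inf_u\langle\zeta,f(y,u,d)\rangle\le-V(y)+\varepsilon M(\|y\|).$$
Taking the supremum over $d$ and using (Isa) proves (Dec) with $w=\alpha_1$ and $\mu=M$. ∎
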